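# On the Detection Threshold of Edge Filters in Noisy Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge detector that scans many curves must set its threshold above the largest response produced by noise alone. Ofir et al. bounded this level from above by counting curves, and proved for one $3\times1$ filter that it stays positive on the set of monotone curves. We determine it up to constant factors for every cross-section filter, every curve length and the worst family of every size. For monotone curves, the limiting threshold is equivalent to the Besov seminorm $B^{1/2}_{2,4/3}$ of the filter. This holds for any i.i.d. noise with a finite moment of order above two. For the difference filter of width $w$, the threshold has order $\sigma(\ln w)^{3/4}/w$, well below the counting estimate $\sigma/\sqrt w$. A tapered filter lowers it to order $\sigma/w$, and no filter of that width does better.

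## 1 Introduction

The subject of this paper is the threshold that separates faint edges from noise. In low-light photographs and in electron microscopy a single pixel carries little evidence of an edge, so a detector has to average a filter along a whole curve. Since the curve is unknown, many candidates are tried, and some of them respond strongly by chance. The threshold has to exceed these chance responses, and it therefore sets the lowest contrast that the detector can accept.

Ofir, Galun, Alpert, Brandt, Nadler and Basri [1] gave two estimates of this threshold. For a difference filter of width $w$, noise level $\sigma$, false alarm probability $\delta$ and $K$ curves of length $L$, counting the curves leads to
$$\sigma\sqrt{\frac{2\ln(K/\delta)}{wL}}.\tag{1}$$
In the other direction, they proved that for the filter $\frac12(1,0,-1)$ a greedily chosen monotone curve has expected response $\sigma/\sqrt{2\pi}$. Hence the limiting threshold $T^\infty$ for long monotone curves is positive. The two estimates drift apart as the filter widens: (1) gives order $\sigma/\sqrt w$, whereas the greedy argument gives order $\sigma/w$. For a smooth filter they differ by a factor of order $w$.

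We close this gap by answering the following question: *given the filter, the length of the curves and their number, how high does the threshold have to be?* Let $\omega(x)$ be the largest $\ell^2$ distance between the filter and its shifts by at most $x$ pixels. We prove that, up to absolute constants,
$$T^\infty\asymp\sigma\Big(\sum_{j\ge0}\big(2^{-j/2}\omega(2^j)\big)^{4/3}\Big)^{3/4}.$$
The greedy argument recovers only the first term. For the worst family of $K$ curves of length $L$, the sum is restricted to scales $2^j$ between about $L/\log_2K$ and $L$.

We then account for the image size and the false alarm probability, and apply the formula to the choice of filter. In particular, (1) has the right order for the worst family as long as $\ln K\lesssim L/w$, and it is too large when $\ln K\gg L/w$.

## 2 Previous work

The design of edge filters by their response to noise goes back at least to Canny [2], whose criteria concern a one-dimensional profile. The search over curves and the limit $T^\infty$ are those of [1]. Reducing a scan to a net of the candidate set is a standard device in detection theory [3].

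A related problem is to decide whether a bright path is present anywhere in the image. Arias-Castro et al. [4] and Chatterjee and Zeitouni [5] showed that this is possible at vanishing contrast, using statistics other than the maximal response. Our results, like those of [1], concern detectors that accept individual curves by thresholding.

The closest mathematical work treats potentials that are Brownian across the curve, which corresponds to $\omega(x)^2\propto x$. There the factor $\ln^{3/4}$ was found by Leighton and Shor [6]; see also Talagrand [7] and Ding and Wirth [8]. Otto, Palmieri and Wagner [9] proved that a leading constant exists for curves penalized by Dirichlet energy, and Cheng, Otto and Palmieri [10] treated the isoperimetric version. Dembin, Elboim and Peled [11] studied fractional Brownian potentials. These works use scale invariance, which a general filter lacks. The logarithm that we find for the difference filter is the Leighton–Shor factor. What is new here is a formula for every filter and every family size.

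For independent weights, Baslingker, Spivak and Virág [12] estimated the last passage constant up to constant factors, and an $\ell^{4/3}$ sum over weight levels appears in their bounds. Talagrand's majorizing measure theorem [7] characterizes every Gaussian maximum abstractly, but leaves the resulting functional to be computed.

Our proofs adapt three known ideas. The upper bound uses polygonal approximation and the energy at each scale, as in [6], [8], [9]. The lower bound uses nested tents with a stopping rule, as in [13], [14]. Large pixel values are controlled by the lattice animal argument of [15], [16].

## 3 Edge detection as a search over lattice curves

### 3.1 Problem setup

A pure noise image consists of i.i.d. centered pixels $\xi(t,y)$, where $t$ is the column. We write $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$, and $\sigma$ for the standard deviation. A *filter* is a nonzero, finitely supported real sequence $f$, with pixel responses
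$$r(t,y)=\sum_j f_j\,\xi(t,y+j).$$

A *curve* of length $L$ is an integer sequence $h(0),\dots,h(L)$ with steps in $\{-1,0,1\}$. It is *monotone* if its steps lie in $\{0,1\}$, as in the lemma of [1]. Except in Section 5, we take $h(0)=0$. The total response and the edge response are
$$S(h)=\sum_{t=1}^L r(t,h(t)),\qquad R(h)=S(h)/L.$$
We measure the threshold of a family $\mathcal F$ by $\mathbb E\max_{\mathcal F}R$, and pass to false alarm probabilities in Section 5.

Since columns are independent and centered, extending the curves of a family cannot decrease $\mathbb E\max S$. For the family of all monotone curves, $\mathbb E\max S$ is superadditive in $L$, so
$$T^\infty(f)=\lim_{L\to\infty}\mathbb E\max_{h\ \mathrm{monotone}}R(h)=\sup_L\ \mathbb E\max_{h\ \mathrm{monotone}}R(h).$$

Below, $c$ and $C$ are positive absolute constants, $C_q$ depends only on $q$, and $\asymp$ means equality up to absolute constant factors.

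### 3.2 The scales of a filter

For integer $x$ let $d(x)=\|f-f(\cdot-x)\|_2$. This function is even and subadditive, and $d(1)>0$. Define
$$\omega(x)=\max_{|y|\le x}d(y),\qquad b_j=2^{-j/2}\omega(2^j),\qquad B_{a,J}=\Big(\sum_{j=a}^Jb_j^{4/3}\Big)^{3/4}.$$
For positive integers $k$ and $x$ we have $\omega(x)\le\omega(kx)\le k\,\omega(x)$. Therefore
$$2^{-1/2}\le b_{j+1}/b_j\le2^{1/2}.\tag{2}$$
The quantity $B(f)=B_{0,\infty}$ is the discrete Besov seminorm $B^{1/2}_{2,4/3}$. It satisfies $d(1)\le B(f)\le C\|f\|_2$. The two ends of this inequality are the greedy bound and the counting bound.

### 3.3 Probabilistic tools

We use the following standard facts [17], [18].

- **(F1)** For $q\ge2$ and independent centered $X_i$, $\|\sum X_i\|_q\le C_q(\sum\|X_i\|_q^2)^{1/2}$. For independent $X_i\ge0$, $\|\sum X_i\|_q\le C_q\big(\sum\mathbb EX_i+(\sum\mathbb EX_i^q)^{1/q}\big)$.
- **(F2)** For a vector $\zeta$ of independent uniform signs, $\mathbb E|\langle x,\zeta\rangle|\ge\|x\|_2/\sqrt3$. For a finite set $A$, the Efron–Stein inequality gives $\operatorname{Var}\max_{x\in A}\langle x,\zeta\rangle\le2\max_{x\in A}\|x\|_2^2$.
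- **(F3)** Let $Z$ be the maximum of $m$ centered jointly Gaussian variables with variances at most $v$. Then $\operatorname{Var}Z\le v$ and $P(Z>\mathbb EZ+x)\le e^{-x^2/2v}$. If all pairwise differences have variance at least $u$, then $\mathbb EZ\ge c\sqrt{u\ln m}$.
- **(F4)** For independent symmetric vectors $X_t$ in a finite-dimensional normed space, $\mathbb E\max_{k\le n}\|\sum_{t\le k}X_t\|\le2\,\mathbb E\|\sum_{t\le n}X_t\|$.

## 4 Detection threshold and the size of the search space

**Theorem 1.** *Let $f$ be any filter and $L,K\ge2$. Put $J=\lfloor\log_2L\rfloor$, and let $a$ be the least nonnegative integer with $2^{J-a}\le\log_2K$.*

*(i) Some family of at most $K$ monotone curves of length $L$ satisfies*
$$\mathbb E\max R\ge c\,\|\xi\|_1B_{a,J}.$$

*(ii) Let $q>4$, or let $q>2$ and $a=0$. Every family of at most $K$ curves of length $L$ satisfies*
$$\mathbb E\max R\le C_q\|\xi\|_qB_{a,J}.$$

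Taking $K=2^L$ and letting $L\to\infty$ gives the limiting threshold.

**Corollary 2.** *For every filter and every $q>2$,*
$$c\,\|\xi\|_1B(f)\le T^\infty(f)\le C_q\|\xi\|_qB(f).$$
*For Gaussian noise, $T^\infty(f)\asymp\sigma B(f)$.*

### 4.1 Upper bound

We first record a bound that will control large pixel values. It needs independence only between columns.

**Lemma 3.** *Let $Y(m,y)\ge0$ for $1\le m\le M$ and $y\in\mathbb Z$. Suppose that the arrays $Y(m,\cdot)$ are independent, and that $\|Y(m,y)\|_q\le\mu$ for some $q>2$. Then*
$$\mathbb E\max\sum_{m=1}^MY(m,y_m)\le C_q\mu M,$$
*where the maximum is over paths with $y_0=0$ and $|y_m-y_{m-1}|\le1$.*

*Proof:* Let $N_x$ be the largest number of sites with $Y>x$ on one path. The number of sets of $l\le M$ sites that lie on a common path is at most
$$\binom Ml2^l\binom{M+l}l\le(2eM/l)^{2l}.$$
Hence $P(N_x\ge l)\le(u/l)^{2l}$, where $u=2eM(\mu/x)^{q/2}$. Summing over $l$, separately for $u\le\frac12$ and $u>\frac12$, gives $\mathbb EN_x\le3u$. The maximum is at most $M\mu+\int_\mu^\infty N_x\,dx$, and the claim follows because $q>2$. $\square$

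The main estimate is stated for *bridges*, that is, curves that end at height zero.

**Lemma 4.** *Let $n=2^J$, $0\le a<J$, and let $\mathcal H$ be a family of bridges of length $n$. Assume either that $a=0$ and $q>2$, or that $\log_2|\mathcal H|\le n2^{-a}$ and $q>4$. Then*
$$\mathbb E\max_{\mathcal H}S\le C_q\|\xi\|_q\,nB_{a,J}.$$

*Proof:* Normalize $\|\xi\|_q=1$ and write $\lambda=B_{a,J}$. Thus $b_j\le\lambda$ for $a\le j\le J$. We approximate each bridge by polygons whose vertical mesh is adapted to the filter.

**Step 1: the meshes.** For $a\le i\le J$, let $H_i$ be the least power of two $H\ge2^a$ such that
$$2^{-i/2}\omega(H)\le\lambda\,(H2^{-i})^2.$$
The value $H=2^i$ qualifies, so $H_i\le2^i$ and $H_a=2^a$. Doubling $H$ multiplies $H^2/\omega(H)$ by at least 2. Hence $H_i\le H_{i+1}\le4H_i$.

Put $\theta_i=H_i2^{-i}$ and $g_i=2^{-i/2}\omega(H_i)$. We claim that
$$g_i\le\lambda\theta_i^2,\qquad\sum_ig_i\le C\lambda.\tag{3}$$
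The first inequality is the definition of $H_i$.

For the second, group the indices $i$ by the value $H_i=2^j$. Within a group $g_i$ decreases geometrically. The group $j=a$ starts with $g_a=b_a\le\lambda$. If $j>a$, minimality of $H_i$ gives $\lambda\theta_i^2<4g_i$. Since $g_i^4=b_j^4\theta_i^2$, it follows that $g_i^3<4b_j^4/\lambda$. Summing over $j$ gives
$$\sum_ig_i\le C\lambda+C\lambda^{-1/3}\sum_{j=a}^Jb_j^{4/3}\le C\lambda.$$

**Step 2: the polygons.** For a bridge $h$, let $z^i$ be the sequence $z^i_m=\lfloor h(m2^i)/H_i\rfloor$. Let $h_i$ be the integer part of the polygon through the points $(m2^i,H_iz^i_m)$. Then $h_J=0$, and $h_0=h$ when $a=0$.

The function $h_i$ lies below the polygon through the points $(m2^i,h(m2^i))$, and within $H_i$ of it. In particular $|h-h_i|\le2^{i+1}$.

For a dyadic interval $I$ of length $2^{i+1}$, let $e_I$ be the value of $h$ at the midpoint of $I$ minus the mean of its values at the endpoints. Let $D_i$ be the average of $(e_I2^{-i})^2$ over these intervals. Bessel's inequality for the Haar system, applied to the steps of $h$, gives $\sum_iD_i\le1$. With $u_i=1+D_i/\theta_i^2$, (3) yields
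$$\sum_{i=a}^{J-1}g_iu_i\le C\lambda\quad\text{for every bridge.}\tag{4}$$

On $I$ we have $|h_i-h_{i+1}|\le|e_I|+4H_i$, so $d(h_i-h_{i+1})\le(|e_I|/H_i+5)\,\omega(H_i)$. Consequently
$$v_i:=\sum_{t=1}^nd\big(h_i(t)-h_{i+1}(t)\big)^2\le Cn\,2^ig_i^2u_i.\tag{5}$$

**Step 3: counting.** The sequence $z^i$ determines $z^{i+1}$, because $H_i$ divides $H_{i+1}$. Conversely, given $z^{i+1}$, the sequence $z^i$ is specified by two choices for each dyadic interval $I$ of length $2^{i+1}$. The first is one of at most four values at the right endpoint. The second is the integer
$$k_I=z^i_{\rm mid}-\big\lfloor(z^i_{\rm left}+z^i_{\rm right})/2\big\rfloor,$$
which satisfies $|k_I|\le|e_I|/H_i+2$.

Define
$$\kappa_i=\sum_{l=i}^{J-1}\ \sum_{|I|=2^{l+1}}\big(3+\ln(1+k_I^2)\big).$$
Since $4e^{-3}\sum_{k\in\mathbb Z}(1+k^2)^{-1}<1$, the sum of $e^{-\kappa_i}$ over all possible $z^i$ is at most 1. Using $|e_I|\le|I|/2$ for the second bound, we also have
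$$\kappa_i\le Cn\sum_{l=i}^{J-1}2^{-l}u_l,\qquad\kappa_i\le Cn(i+1)2^{-i}.\tag{6}$$

**Step 4: truncated increments.** Let $\alpha=\frac12$ if $a=0$, and $\alpha=\frac12+\frac1q$ otherwise. Our assumptions give $\alpha<1-1/q$. Fix $\varepsilon>0$ with $\alpha q<(1-\varepsilon)(q-1)$, and set
$$\tau_i=\lambda2^{(1-\varepsilon)i},\qquad s_i=\frac1{2^ig_i+\tau_i},\qquad X_{i,t}=r(t,h_i(t))-r(t,h_{i+1}(t)).$$

If $X$ is centered, $s,\tau>0$ and $s\tau\le1$, the inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$\mathbb Ee^{s\min(X,\tau)}\le e^{s^2\mathbb EX^2}.\tag{7}$$
The quantities $X_{i,t}$, $v_i$ and $\kappa_i$ depend on $h$ only through $z^i$. Therefore
$$Z_i=\max_h\Big[\sum_t\min(X_{i,t},\tau_i)-s_iv_i-\kappa_i/s_i\Big]$$
satisfies $\mathbb Ee^{s_iZ_i}\le\sum_{z^i}e^{-\kappa_i}\le1$. It follows that $\mathbb EZ_i\le0$.

For $i\le l$ we have $2^{i-l}g_i\le2^{(i-l)/2}g_l$. By (4), (5) and (6), every bridge satisfies
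$$\sum_i(s_iv_i+\kappa_i/s_i)\le Cn\sum_ig_iu_i+Cn\lambda\sum_i(i+1)2^{-\varepsilon i}\le C_qn\lambda.$$
Hence
$$\mathbb E\max_h\sum_{i,t}\min(X_{i,t},\tau_i)\le C_qn\lambda.\tag{8}$$

When $a\ge1$, the increments $X_{*,t}=r(t,h(t))-r(t,h_a(t))$ remain. Their total variance is at most $n\,\omega(2^{a+1})^2\le4n2^a\lambda^2$. Apply (7) with $s=1/(2^a\lambda)$ and sum over $\mathcal H$ to get
$$\mathbb E\max_{\mathcal H}\sum_t\min(X_{*,t},\tau_a)\le4n\lambda+2^a\lambda\ln|\mathcal H|\le5n\lambda.\tag{9}$$

**Step 5: the excess over the truncation.** Let $Q_i(t,y)$ be the oscillation of $r(t,\cdot)$ on $[(y-8)2^i,(y+8)2^i]$. By (F1), $\|r(t,x)-r(t,x')\|_q\le C_qd(x-x')$. Summing $q$th moments over the points of the interval gives
$$\|Q_i\|_q\le C_q2^{i/q}\omega(2^{i+4})\le C_q\lambda2^{(1/2+1/q)i}.$$
When $a=0$, we instead split each increment into dyadic steps and obtain
$$\|Q_i\|_q\le C_q\sum_{j=0}^{i+4}2^{(i-j)/q}\omega(2^j)\le C_q\lambda2^{i/2}.$$
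In both cases $\|Q_i\|_q\le C_q\lambda2^{\alpha i}$.

Let $Y_i(m,y)$ be the sum of $(Q_i(t,y)-\tau_i)_+$ over $(m-1)2^i<t\le m2^i$. By (F1),
$$\|Y_i\|_q\le C_q\big(2^i\|Q_i\|_q^q\,\tau_i^{1-q}+2^{i/q}\|Q_i\|_q\big)\le C_q\lambda2^{(1-\varepsilon')i},$$
where $\varepsilon'>0$ depends only on $q$.

Put $y_m=\lfloor2^{-i}h((m-1)2^i)\rfloor$. This is a path as in Lemma 3. For $t$ in the $m$th block of columns, $h(t)$, $h_i(t)$ and $h_{i+1}(t)$ all lie in the interval that defines $Q_i(t,y_m)$. Lemma 3 therefore gives
$$\mathbb E\max_h\sum_t(X_{i,t}-\tau_i)_+\le C_qn\lambda2^{-\varepsilon'i}.$$
The same bound, with $i=a$, holds for $X_{*,t}$.

Finally, $S(h)-S(h_J)$ is the sum of all the increments, and $\mathbb ES(h_J)=0$. Adding the last bounds to (8) and (9) completes the proof. $\square$

*Proof of Theorem 1(ii):* Extend each curve to a bridge of length $n=2^{J+2}\ge2L$. If $a\ge1$, its minimality gives $\log_2K<2^{J-a+1}\le n2^{-a}$. Apply Lemma 4, and note that $B_{a,J+2}\le CB_{a,J}$ by (2). $\square$

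### 4.2 Lower bound for monotone curves

It suffices to treat pixels that are uniform signs. To see this, write each pixel as its quantile function applied to a uniform variable $V$, and let $\zeta=\operatorname{sign}(V-\frac12)$. Then $\mathbb E[\xi\mid\zeta]=\mu\zeta$, where $\mu=\mathbb E|\xi-\operatorname{median}\xi|\ge\frac12\|\xi\|_1$. By Jensen's inequality, the expected maximum for $\xi$ is at least $\mu$ times the expected maximum for $\zeta$.

The next lemma replaces the greedy choice of single steps by nested choices at several scales.

**Lemma 5.** *Let the pixels be uniform signs and let $n=2^J$. Let $H_1<\dots<H_p$ and $\ell_1<\dots<\ell_p\le n$ be positive integer powers of two, with $2^0$ allowed, and put $\theta_k=2H_k/\ell_k$. Assume that $\omega(H_{k+1})\ge128\,\omega(H_k)$ for $k<p$. Assume also that either $\sum_k\theta_k^2\le1/16$, or $p=1$ and $\theta_1\le1$. Then some family of at most $2^{\sum_kn/\ell_k}$ monotone curves of length $n$ satisfies*
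$$\mathbb E\max S\ge\frac n{110}\sum_{k=1}^p\frac{\omega(H_k)}{\sqrt{\ell_k}}.$$

*Proof:* Fix $U\in[0,1)$ and start from the function $U+t/2$. For $k=p,\dots,1$, divide $(0,n]$ into blocks of length $\ell_k$. The current function is affine on each block. Call a block *active* if its slope lies in $[\frac14,\frac34]$. On each active block $I$, add one of the two functions $\pm\frac12\Lambda_I$, where
$$\Lambda_I(t)=\theta_k\operatorname{dist}(t,\partial I)$$
is a tent of height $H_k$. Every sequence of choices produces a function with slopes in $[0,1]$, whose integer part is a monotone curve. These curves form our family.

Consider a block $I$ of level $k$ after the coarser choices have been made, and let $P$ be the current function. Let $M_I$ be the maximum of $\sum_{t\in I}r(t,h(t))$ over the remaining choices. If $I$ is inactive, no choices remain and $\mathbb EM_I=0$. If $I$ is active, then
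$$M_I=\max_\pm(S_\pm+Y_\pm),\qquad S_\pm=\sum_{t\in I}r\big(t,\lfloor P(t)\pm\tfrac12\Lambda_I(t)\rfloor\big),$$
where $Y_\pm$ is the largest further gain from the finer levels.

The finer levels move the curve by at most $H_{k-1}$. By (F2), the standard deviation of $Y_\pm$ is therefore at most $\sqrt{2\ell_k}\,\omega(H_k)/128$. For $k=1$ we have $Y_\pm=0$.

The variable $S_+-S_-$ is symmetric, so adding a constant to it cannot reduce its expected absolute value. Its variance is $v_I=\sum_{t\in I}d(x_t)^2$, where
$$x_t=\lfloor P(t)+\tfrac12\Lambda_I(t)\rfloor-\lfloor P(t)-\tfrac12\Lambda_I(t)\rfloor\in[0,H_k].$$
The identity $\max(x,y)=\frac12(x+y)+\frac12|x-y|$ and (F2) now give
$$\mathbb EM_I\ge\tfrac12(\mathbb EY_++\mathbb EY_-)+G_I,\qquad G_I=\frac{\sqrt{v_I}}{2\sqrt3}-\frac{\sqrt{2\ell_k}\,\omega(H_k)}{128}.\tag{10}$$

Since $\mathbb ES_\pm=0$, the mean $\mathbb EY_\pm$ is the sum of $\mathbb EM_{I'}$ over the blocks $I'\subset I$ of level $k-1$, after the choice $\pm$. Iterating (10) shows that $\mathbb E\max S$ is at least the average of $\sum_{I\text{ active}}G_I$ over independent uniform choices of the tent signs.

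We next average over a uniform $U$, which does not affect which blocks are active. Abbreviate $H=H_k$ and $\ell=\ell_k$. The variable $x_t$ is then a random rounding of $\Lambda_I(t)$ to an adjacent integer, with mean $\Lambda_I(t)$. The values $\Lambda_I(t)$ run from $0$ to $H$ and back in steps of $\theta_k$, and $1/\theta_k$ is an integer. Hence each $x\in\{1,\dots,H\}$ is taken at least $\ell/(2H)$ times on average.

Choose $y\in\{1,\dots,H\}$ with $d(y)=\omega(H)$. By subadditivity, $d(x)^2+d(x-y)^2\ge\omega(H)^2/2$. Summing over $0\le x\le H$ gives $\sum_{x=1}^Hd(x)^2\ge H\omega(H)^2/6$. Thus
$$\mathbb E_Uv_I\ge\ell\,\omega(H)^2/12.$$
Since always $v_I\le\ell\,\omega(H)^2$, it follows that $\mathbb E_U\sqrt{v_I}\ge\sqrt\ell\,\omega(H)/12$. Therefore
$$\mathbb E_UG_I\ge\Big(\frac1{24\sqrt3}-\frac{\sqrt2}{128}\Big)\sqrt\ell\,\omega(H)\ge\frac{\sqrt\ell\,\omega(H)}{80}.$$

If $p=1$, every block is active. Otherwise, under random tent signs, the slope at a fixed location is a martingale with mean $\frac12$ and variance at most $\frac14\sum_k\theta_k^2\le\frac1{64}$. By Chebyshev's inequality, each block is active with probability at least $\frac34$. Summing over the blocks proves the bound on average over $U$, and hence for some $U$. $\square$

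*Proof of Theorem 1(i):* Let $n=2^J$ and $\lambda=B_{a,J}$. It is enough to find a family of length $n$ with $\mathbb E\max S\ge cn\lambda$, since its curves can be extended to length $L<2n$.

Set $j_1=a$. Let $j_{k+1}$ be the least $j\le J$ with $\omega(2^j)\ge128\,\omega(2^{j_k})$, and stop when there is none. For $j\ge j_k$, up to the next selected index, $b_j\le128\cdot2^{-(j-j_k)/2}b_{j_k}$. Hence, for an absolute constant $c_1>0$,
$$\sum_kb_{j_k}^{4/3}\ge c_1\lambda^{4/3}.\tag{11}$$

Put $H_k=2^{j_k}$. Let $\theta_k$ be the largest number of the form $2^{-m}$ that does not exceed $\frac14(b_{j_k}/\lambda)^{2/3}$, and put $\ell_k=2H_k/\theta_k$. Then $\sum_k\theta_k^2\le1/16$. We have $H_{k+1}\ge128H_k$, and (2) gives
$$\ell_{k+1}/\ell_k\ge\tfrac12(H_{k+1}/H_k)^{2/3}>1.$$
Moreover,
$$\omega(H_k)/\sqrt{\ell_k}=b_{j_k}\sqrt{\theta_k/2}\ge\tfrac14b_{j_k}^{4/3}\lambda^{-1/3}.$$

Suppose that the indices with $\ell_k\le n$ contribute at least $c_1\lambda^{4/3}/2$ to the sum in (11). Lemma 5, applied to these indices, gives $\mathbb E\max S\ge cn\lambda$. The family has at most $K$ members, because $\sum_kn/\ell_k\le2n/\ell_1\le n2^{-a}\le\log_2K$.

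Otherwise the indices with $\ell_k>n$ contribute at least $c_1\lambda^{4/3}/2$. For each of them,
$$b_{j_k}^{2/3}\le16\lambda^{2/3}H_k/n,\qquad b_{j_k}^{2/3}\le(n/H_k)^{1/3}b_J^{2/3},$$
where the second inequality follows from (2). Multiplying and summing gives $\lambda^{4/3}\le C\lambda^{2/3}b_J^{2/3}$, so $b_J\ge c\lambda$. Now apply Lemma 5 with $p=1$, $H_1=n/2$ and $\ell_1=n$. It gives two curves with $\mathbb E\max S\ge nb_J/220\ge cn\lambda$. $\square$

The moment exponents 4 and 2 in Theorem 1 cannot be lowered. Take the $3\times1$ filter and symmetric noise with $P(|\xi|>x)=x^{-p}$ for $x\ge1$, where $p>1$. The filters of the $L+1$ digital lines $\lfloor tm/L\rfloor$, $0\le m\le L$, touch on the order of $L^2$ pixels that the horizontal line's filter does not. The largest of these pixels has size of order $L^{2/p}$. Conditioning on all absolute values, and comparing a line that touches this pixel with the horizontal line, gives $\mathbb E\max S\ge cL^{2/p}$. The bound in (ii) would be $O(\sqrt{L\ln L})$ for these lines and $O(L)$ for all curves. These fail for $p<4$ and $p<2$, respectively.

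### 4.3 Lower bound for every exponential set of curves

Theorem 1 describes the worst family of a given size. Positivity of the threshold, however, holds for every exponentially large family of monotone curves.

**Proposition 6.** *For Gaussian noise, every family of $K=2^{\beta L}\ge2$ monotone curves satisfies*
$$c\,\sigma d(1)\frac\beta{\sqrt{\ln(e/\beta)}}\le\mathbb E\max R\le\sigma\|f\|_2\sqrt{2\beta\ln2}.$$
*Thus, for a fixed filter, the threshold tends to zero if and only if $(\ln K)/L\to0$.*

*Proof:* The upper bound is the usual bound on the maximum of $K$ Gaussian variables.

For the lower bound, let $x_t$ be the height difference of two curves. If their steps differ at time $t$, then $|x_t-x_{t-1}|=1$, so $d(x_t)^2+d(x_{t-1})^2\ge d(1)^2/2$. The variance of the difference of their total responses is therefore at least $\sigma^2d(1)^2/4$ times the Hamming distance between their step sequences.

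For $\rho=c\beta/\ln(e/\beta)$ with $c$ small, a Hamming ball of radius $\rho L$ contains at most $\sqrt K$ sequences. The family thus contains at least $\sqrt K$ curves at pairwise distance greater than $\rho L$. Apply the last part of (F3). $\square$

## 5 Detection threshold for a whole image

We now let the curves start anywhere. Consider a square image of $N$ Gaussian pixels, and all monotone curves of length $L$ whose filters fit inside it. Let $T(L,N,\delta)$ be the least $T$ for which $P(\max|R|>T)\le\delta$.

**Theorem 7.** *Let $f$ be supported in $[-w/2,w/2]$. For $2\le w\le L\le\sqrt N/3$ and $0<\delta\le\frac12$,*
$$T(L,N,\delta)\asymp\sigma\left(B(f)+\|f\|_2\sqrt{\frac{\ln\big(N/(\delta L^2)\big)}L}\right).$$
*For fixed $f$, $T(L,N,\delta)\to T^\infty(f)$ whenever $L\to\infty$ and $\ln(N/\delta)=o(L)$.*

*Proof:* Put $s=\sigma\|f\|_2/\sqrt L$, the standard deviation of each response, and $A=\ln(N/(\delta L^2))\ge\ln18$. The function $\omega$ is constant beyond $w+1$. With (2), this gives $B_{0,J}\asymp B(f)$ for $J=\lfloor\log_2L\rfloor$.

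For the upper bound, divide the starting points into $O(N/L^2)$ boxes of side $L$. After a translation, every curve starting in a given box is a portion of a bridge of length $n$, where $n\in[5L,10L)$ is a power of two. Its total response is a difference of two partial sums along that bridge. By (F4), symmetry of the noise and Lemma 4,
$$\mathbb E\max_{\rm box}|S|\le4\,\mathbb E\max_{\rm bridges}|S|\le C\sigma\big(nB(f)+\sqrt n\,\|f\|_2\big).$$
The tail bound in (F3) and a union bound over the boxes give $T\le C(\sigma B(f)+s\sqrt A)$.

For the lower bound, all monotone curves from some one pixel fit in the image. By (F3), the median of their maximal response is within $s$ of its mean. Theorem 1(i) then gives $T\ge c\sigma B(f)-s$. The image also contains $m\ge N/(8L^2)$ horizontal segments whose filters are disjoint. Their responses are independent, so $T\ge cs\sqrt{\ln(m/\delta)}\ge cs\sqrt A$. A suitable convex combination of the two bounds gives the claim.

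Finally, let $E_L$ be the expected maximal response over monotone curves from one pixel. A union bound over starting pixels and both signs gives $E_L-s\le T\le E_L+Cs\sqrt{\ln(N/\delta)}$, which proves the convergence. $\square$

## 6 Minimal detectable contrast and the choice of filter

In this section the noise is Gaussian and $w\ge2$ is even. An *edge filter of width $w$* is an antisymmetric filter supported in $[-w/2,w/2]$ and normalized by $\sum_j\operatorname{sign}(j)f_j=1$. A step edge with intensities $I_0\pm\mu$ on its two sides then has response $\mu+O_P(L^{-1/2})$. A long edge is thus accepted if $\mu>T^\infty(f)$ and rejected if $\mu<T^\infty(f)$.

The *difference filter* of [1], with one zero at its center, is $f_j=\operatorname{sign}(j)/w$ for $|j|\le w/2$.

**Corollary 8.** *(a) For the difference filter, let $L\ge w$ and $K=2^{\beta L}$ with $1/L\le\beta\le1$. The largest value of $\mathbb E\max R$ over families of at most $K$ curves is, up to absolute constants,*
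$$\sigma\sqrt{\beta/w}\quad\text{if }\beta w\le1,\qquad\qquad\frac\sigma w\big(\ln(e\beta w)\big)^{3/4}\quad\text{if }\beta w\ge1.$$
*In particular, $T^\infty\asymp\sigma(\ln w)^{3/4}/w$.*

*(b) Every edge filter of width $w$ has $T^\infty\ge c\sigma/w$. The tapered edge filter $f_j\propto\sin\big(2\pi j/(w+2)\big)$, $|j|\le w/2$, has $T^\infty\le C\sigma/w$.*

*Proof:* (a) A direct count gives $d(x)^2=(6x-2)/w^2$ for $1\le x\le w/2$, and always $d(x)\le2/\sqrt w$. Hence
$$b_j\asymp w^{-1}\min\big(1,\sqrt{w2^{-j}}\big).$$
Insert this in Theorem 1, where $2^a\asymp1/\beta$.

(b) The normalization implies $\|f\|_2^2\ge1/w$. For $w<2^j\le2w$ we have $d(2^j)^2=2\|f\|_2^2$, so $B(f)\ge b_j\ge1/w$. The tapered filter satisfies $d(1)\le Cw^{-3/2}$ and $\|f\|_2\le Cw^{-1/2}$. Therefore $\omega(x)\le C\min(xw^{-3/2},w^{-1/2})$ and $B(f)\le C/w$. Apply Corollary 2. $\square$

The difference filter is matched to a known edge, but it is not optimal for a search over all monotone curves. Its jumps make each of the roughly $\log_2w$ scales contribute equally to the threshold, and tapering removes this effect. The tapered filter accepts contrasts of order $\sqrt w$ times lower than (1) allows.

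Our constants are not optimized, so for the narrowest filter we add a numerical bound. Let $X=r(2,0)-r(2,1)$ and $Y=r(2,2)-r(2,1)$. The expected maximum of $S$ over the four monotone curves of length two is
$$\frac{\sigma d(1)}{\sqrt{2\pi}}+\frac12\,\mathbb E\big|r(1,0)-r(1,1)+X_+-Y_+\big|.$$
Since $(X,Y)$ and $(-Y,-X)$ have the same law, $\mathbb E[X_+-Y_+\mid X-Y]=(X-Y)/2$. Jensen's inequality and superadditivity give
$$T^\infty(f)\ge\frac\sigma{2\sqrt{2\pi}}\Big(d(1)+\sqrt{d(1)^2+d(2)^2/4}\Big).$$
For $f=\frac12(1,0,-1)$ we have $d(1)^2=1$ and $d(2)^2=\frac32$. Thus $T^\infty\ge0.433\,\sigma$, compared with $\sigma/\sqrt{2\pi}\approx0.399\,\sigma$ in [1].

## 7 Conclusion

We determined, up to constant factors, the threshold needed to scan lattice curves with an arbitrary filter. Each scale of the filter contributes a term $2^{-j/2}\omega(2^j)$, and the terms combine in $\ell^{4/3}$. The length and the number of curves decide which scales take part. This shows where the counting estimate of [1] is accurate and identifies filters whose threshold has the best possible order.

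Two questions remain open here. We have not found the exact value of $T^\infty(f)$ for any filter. Our upper bounds also require curves that advance one column per step, so they do not cover curves that turn back, such as general beam-curves.
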